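# A SHORT PROOF OF THE ERROR ESTIMATES FOR ELLIPTIC CONTROL PROBLEMS IN MEASURE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem and the error estimates of Casas, Clason, and Kunisch for elliptic control problems with measure controls are given a shorter proof. The setting is theirs: piecewise linear elements on quasi-uniform meshes inscribed in a bounded convex domain of dimension $n=2$ or $3$. One symmetric inequality bounds the errors in the optimal cost and the optimal state together, and convergence of the controls is a corollary. With $\kappa=2-n/2$, the state error is $O(h^{\kappa/2})$ for every target in $L^2$. The cost error is $O(h^\kappa)$ under the original assumption that the target is in $L^4$ for $n=2$ and in $L^{8/3}$ for $n=3$. The finite element estimate that is needed is proved from textbook facts. The error estimates are also obtained for Neumann control on convex polyhedra.

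**Key words.** measure controls, sparsity, elliptic equation, finite elements, error estimates

**AMS subject classifications.** 49M25, 49K20, 65N15, 65N30

## 1. Introduction.

We consider the finite element approximation of

$$
\min_{u\in\mathcal M(\Omega)} J(u)=\frac12\|y-y_d\|_{L^2(\Omega)}^2+\alpha\|u\|_{\mathcal M(\Omega)}, \tag{1.1}
$$

where the state $y$ solves

$$
Ay:=-\Delta y+c_0y=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma=\partial\Omega. \tag{1.2}
$$

Here $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is open, bounded, and convex, $0\le c_0\in L^\infty(\Omega)$, $\alpha>0$, and $y_d\in L^2(\Omega)$. The space of measures $\mathcal M(\Omega)$ is the dual of $C_0(\Omega)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega)$, abbreviate the total variation norm to $\|\cdot\|_{\mathcal M}$, and put $\kappa=2-n/2$.

Problem (1.1) was analyzed by Clason and Kunisch [5]. Casas, Clason, and Kunisch [3] discretized the state equation alone, in the spirit of [9], and showed that the discrete problem is solved by a combination of Dirac measures at the nodes. They proved convergence [3, Theorem 3.5] and, for $y_d\in L^4(\Omega)$ if $n=2$ and $y_d\in L^{8/3}(\Omega)$ if $n=3$, the rates $h^\kappa$ for the cost and $h^{\kappa/2}$ for the state [3, Theorems 4.1 and 4.2]. Convergence is obtained there by compactness, and each rate then has its own computation. These steps use $W^{1,p}$ regularity for measure data, $L^r$ bounds for the states near the boundary, and an error estimate for measure data imported from [2].

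Pieper and Vexler [10] doubled both exponents, up to logarithmic factors, for $y_d\in L^\infty(\Omega)$ if $n=2$ and $y_d\in L^3(\Omega)$ if $n=3$. They use finer maximum-norm estimates, bound the cost error first, and pass to the state through the quadratic growth of $J$. Their higher rates are not claimed here. A related a posteriori bound is derived in [6] from the two optimality systems and three auxiliary equations.

Our aim is a short and complete proof of the results of [3] just quoted. We apply quadratic growth to the continuous and the discrete problem symmetrically. The difference of the optimal values then appears with both signs, so that a single inequality (Lemma 2.1) gives both error estimates. Its right-hand side involves only the finite element error for an equation with $L^2$ data, and only on the meshed region. Hence we need no $W^{1,p}$ theory, no preliminary convergence theorem, and no estimate of a state in the boundary strip. As a by-product, the rate for the state holds for every $y_d\in L^2(\Omega)$.

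The ingredients are classical. The use of quadratic growth comes from [10] and from general perturbation theory [1], and the transfer of the finite element error to an adjoint equation is the device of [2]. No result of [2], [3], or [10] is assumed. We quote only $H^2$ regularity on convex domains, the weak maximum principle, Sobolev embeddings, and the elementwise interpolation and inverse estimates.

Section 2 contains the comparison inequality, and section 3 the discrete problem and the finite element estimate. The main theorem is proved in section 4. Section 5 treats Neumann control.

## 2. Optimality conditions.

We use the following regularity result [8, sections 3.1 and 3.2]. If $D$ is open, bounded, and convex, $w\in H_0^1(D)$, and $\Delta w\in L^2(D)$, then $w\in H^2(D)$ and

$$
|w|_{H^2(D)}\le\|\Delta w\|_{L^2(D)}. \tag{2.1}
$$

Thus $G=A^{-1}$ is an isomorphism from $L^2(\Omega)$ onto $H^2(\Omega)\cap H_0^1(\Omega)\hookrightarrow C_0(\Omega)$. As in [3], equation (1.2) is understood by transposition: its solution $y=Su$ is defined by

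$$
(Su,g)=\langle u,Gg\rangle\qquad\forall g\in L^2(\Omega). \tag{2.2}
$$

The operator $S$ is weak\*-to-weak continuous. It is injective because the range of $G$ contains $C_c^\infty(\Omega)$. Therefore $J$ is coercive, weak\* lower semicontinuous, and strictly convex. It has a unique minimizer $\bar u$, whose state we denote by $\bar y$.

**Lemma 2.1.** *Let $M$ be a normed space and let $F_1,F_2:M\to L^2(\Omega)$ be affine. Suppose that $u_i$ minimizes $\frac12\|F_iu-y_d\|^2+\alpha\|u\|_M$ over $M$, with minimum $m_i$. Put $y_i=F_iu_i$ and $r_i=y_d-y_i$. Then*

$$
(r_i,F_iu-y_i)\le\alpha\|u\|_M-\alpha\|u_i\|_M\qquad\forall u\in M, \tag{2.3}
$$

*and*

$$
\frac12\|y_1-y_2\|^2+|m_1-m_2|\le\max\big\{(r_1,F_2u_2-F_1u_2),\ (r_2,F_1u_1-F_2u_1)\big\}. \tag{2.4}
$$

*Proof.* For (2.3), compare $u_i$ with $u_i+t(u-u_i)$, use the convexity of the norm, divide by $t$, and let $t\downarrow0$. Next, expand the square of $y_2-y_d=(y_2-y_1)-r_1$ and apply (2.3) with $i=1$ and $u=u_2$:

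$$
\begin{aligned}
m_2-m_1&=\tfrac12\|y_2-y_1\|^2-(r_1,y_2-y_1)+\alpha\|u_2\|_M-\alpha\|u_1\|_M\\
&\ge\tfrac12\|y_2-y_1\|^2-(r_1,F_2u_2-F_1u_2).
\end{aligned}
$$

This inequality and the one with the indices exchanged give (2.4). ∎

We also need a weak form of the sparsity property known from [5], [3].

**Lemma 2.2.** *The support of $\bar u$ is a compact subset of $\Omega$.*

*Proof.* Let $\varphi=G(y_d-\bar y)\in C_0(\Omega)$ and $U=\{x\in\Omega:|\varphi(x)|<\alpha/2\}$. The set $\Omega\setminus U$ is compact. Taking $F_i=S$ and $u=\bar u-\bar u|_U$ in (2.3) gives

$$
\alpha|\bar u|(U)\le\int_U\varphi\,d\bar u\le\frac\alpha2|\bar u|(U),
$$

so $|\bar u|(U)=0$. ∎

## 3. Approximation of (1.1).

Let $\{\mathcal T_h\}$ be conforming simplicial meshes. Denote by $\Omega_h\subset\Omega$ the interior of the union of the simplices, and by $\Gamma_h$ its boundary. We work under the conditions of [3, section 3]:

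(i) Every simplex has diameter at most $h$ and contains a ball of radius $ch$, with $c>0$ fixed.

(ii) The vertices on $\Gamma_h$ belong to $\Gamma$, and $|\Omega\setminus\Omega_h|\le Ch^2$.

Throughout, $C$ is independent of $h$. We do not assume that $\Gamma$ is smooth or that $\Omega_h$ is convex.

Let $Y_h\subset H_0^1(\Omega)$ consist of the continuous piecewise linear functions that vanish outside $\Omega_h$. Let $x_j$ be the interior nodes, $e_j$ the nodal basis, and $\Pi_hw=\sum_jw(x_j)e_j$. With $a(y,z)=\int_\Omega(\nabla y\cdot\nabla z+c_0yz)\,dx$, define $S_hu,\,G_hg\in Y_h$ by

$$
a(S_hu,v_h)=\langle u,v_h\rangle,\qquad a(G_hg,v_h)=(g,v_h)\qquad\forall v_h\in Y_h.
$$

The symmetry of $a$ gives the discrete counterpart of (2.2),

$$
(S_hu,g)=\langle u,G_hg\rangle. \tag{3.1}
$$

The discrete problem is

$$
\min_{u\in\mathcal M(\Omega)}J_h(u)=\frac12\|S_hu-y_d\|^2_{L^2(\Omega_h)}+\alpha\|u\|_{\mathcal M}. \tag{3.2}
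$$

Since $S_hu$ vanishes outside $\Omega_h$, adding a constant puts (3.2) in the form required by Lemma 2.1:

$$
J_h(u)+d_h=\frac12\|S_hu-y_d\|^2+\alpha\|u\|_{\mathcal M},\qquad d_h:=\frac12\|y_d\|^2_{L^2(\Omega\setminus\Omega_h)}. \tag{3.3}
$$

Set $D_h=\operatorname{span}\{\delta_{x_j}\}$ and $\Lambda_hu=\sum_j\langle u,e_j\rangle\delta_{x_j}$. The next statement is [3, Theorem 3.2], and we include its argument for completeness.

**Proposition 3.1.** *Problem* (3.2) *has exactly one solution $\bar u_h$ in $D_h$, and $\Lambda_h$ maps every solution to $\bar u_h$.*

*Proof.* The measures $u$ and $\Lambda_hu$ agree on every $e_j$, so $S_h\Lambda_hu=S_hu$. Since $e_j\ge0$ and $\sum_je_j\le1$, we have $\|\Lambda_hu\|_{\mathcal M}\le\|u\|_{\mathcal M}$. Hence $J_h(\Lambda_hu)\le J_h(u)$. On the finite-dimensional space $D_h$ the map $S_h$ is injective, because $a(S_hu,e_j)$ is the coefficient of $\delta_{x_j}$ in $u$. So $J_h$ is coercive and strictly convex on $D_h$, and both claims follow. ∎

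We write $\bar y_h=S_h\bar u_h$. Under (i), the following elementwise estimates hold [4, sections 3.1 and 3.2]. If $w\in H^2(\Omega_h)\cap C(\bar\Omega_h)$ vanishes at the vertices on $\Gamma_h$, then

$$
\|w-\Pi_hw\|_{L^2(\Omega_h)}+h\|w-\Pi_hw\|_{H^1(\Omega_h)}+h^{n/2}\|w-\Pi_hw\|_{L^\infty(\Omega_h)}\le Ch^2|w|_{H^2(\Omega_h)}. \tag{3.4}
$$

For $v_h\in Y_h$ and $1\le p<\infty$,

$$
\|v_h\|_{L^\infty(\Omega_h)}\le Ch^{-n/p}\|v_h\|_{L^p(\Omega_h)}. \tag{3.5}
$$

The next lemma is the only finite element error estimate we need. It is classical for convex polyhedra; see [4, section 3.2]. We give a proof for all convex domains. In the plane it combines the Aubin–Nitsche argument with a comparison of $\Omega$ and $\Omega_h$ by the maximum principle, a known device that is used, for instance, in [11].

**Lemma 3.2.** *There is a constant $C_0$, independent of $h$, such that*

$$
\max_{\bar\Omega_h}|Gg-G_hg|\le C_0h^\kappa\|g\|\qquad\forall g\in L^2(\Omega). \tag{3.6}
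$$

*Proof.* Put $z=Gg$ and $z_h=G_hg$. By (ii) and (3.4),

$$
\max_{\bar\Omega_h}|z-\Pi_hz|\le Ch^\kappa\|g\|. \tag{3.7}
$$

*The case $n=3$.* For $v_h=\Pi_hz-z_h$, Galerkin orthogonality gives $a(v_h,v_h)=a(\Pi_hz-z,v_h)$. The last integral extends over $\Omega_h$ only, so (3.4) yields $\|v_h\|_{H^1(\Omega)}\le Ch\|g\|$. By (3.5) and $H^1(\Omega)\hookrightarrow L^6(\Omega)$,

$$
\|v_h\|_{L^\infty(\Omega)}\le Ch^{-1/2}\|v_h\|_{L^6(\Omega)}\le Ch^{1/2}\|g\|.
$$

Together with (3.7), this proves (3.6).

*The case $n=2$.* The endpoints of an edge in $\Gamma_h$ lie on $\Gamma$. By convexity, the line through this edge meets $\Omega$ only within the edge, and so it misses $\Omega_h$. The components of $\Omega_h$ are therefore among the cells cut out by these lines, and they are convex.

For $\psi\in L^2(\Omega_h)$, let $w_\psi\in H_0^1(\Omega_h)$ solve $Aw_\psi=\psi$ in $\Omega_h$. Extend both functions by zero. Poincaré's inequality on $\Omega$ and (2.1) on each component give

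$$
|w_\psi|_{H^2(\Omega_h)}\le\|\psi-c_0w_\psi\|\le C\|\psi\|.
$$

Now $z_h$ is also the Galerkin approximation of $w=w_g$. By Céa's lemma and (3.4), the error $\eta=w-z_h$ satisfies $\|\eta\|_{H^1(\Omega_h)}\le Ch\|g\|$. Hence

$$
\|\eta\|^2=a(w_\eta-\Pi_hw_\eta,\eta)\le Ch^2\|\eta\|\,\|g\|.
$$

Using (3.5) and (3.4), we obtain

$$
\max_{\bar\Omega_h}|w-z_h|\le\max_{\bar\Omega_h}|w-\Pi_hw|+Ch^{-1}\big(\|\Pi_hw-w\|+\|\eta\|\big)\le Ch\|g\|.
$$

Finally, $A(z-w)=0$ in $\Omega_h$, and $w=\Pi_hz=0$ on $\Gamma_h$. Since $c_0\ge0$, the weak maximum principle [7, Theorem 8.1] and (3.7) give

$$
\max_{\bar\Omega_h}|z-w|\le\max_{\Gamma_h}|z-\Pi_hz|\le Ch\|g\|.
$$

Adding the last two bounds proves (3.6). ∎

## 4. Error estimates.

The following theorem contains [3, Theorems 4.1 and 4.2].

**Theorem 4.1.** *Let $\Omega$ be bounded and convex, let* (i) *and* (ii) *hold, and let $y_d\in L^2(\Omega)$. Then*

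$$
\frac12\|\bar y-\bar y_h\|^2+|J(\bar u)-J_h(\bar u_h)-d_h|\le Ch^\kappa. \tag{4.1}
$$

*In particular, $\|\bar y-\bar y_h\|\le Ch^{\kappa/2}$. If moreover $y_d\in L^q(\Omega)$, where $q=4$ for $n=2$ and $q=8/3$ for $n=3$, then*

$$
|J(\bar u)-J_h(\bar u_h)|\le Ch^\kappa. \tag{4.2}
$$

*Proof.* Comparison with the zero control shows that $J(\bar u)$ and $J_h(\bar u_h)+d_h$ lie in $[0,\frac12\|y_d\|^2]$. Hence

$$
\|y_d-\bar y\|,\ \|y_d-\bar y_h\|\le\|y_d\|,\qquad \|\bar u\|_{\mathcal M},\ \|\bar u_h\|_{\mathcal M}\le\frac{\|y_d\|^2}{2\alpha}. \tag{4.3}
$$

The left-hand side of (4.1) is thus bounded, and it suffices to consider small $h$.

By Lemma 2.2, $\operatorname{supp}\bar u$ lies in a compact convex set $K\subset\Omega$ of positive volume. Every point of $\Gamma_h$ is within distance $h$ of $\Gamma$. For small $h$, the connected set $K$ therefore misses $\Gamma_h$ and lies either in $\Omega_h$ or in $\Omega\setminus\Omega_h$. The volume bound in (ii) excludes the latter. So both $\bar u$ and $\bar u_h$ are supported in $\Omega_h$.

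Apply Lemma 2.1 with $F_1=S$ and $F_2=S_h$. By (3.3), the left-hand side of (2.4) is that of (4.1). By (2.2) and (3.1), each entry of the maximum has the form $\pm\langle u,Gg-G_hg\rangle$, where $u$ is one of the two optimal controls and $g$ is the residual of the other problem. Lemma 3.2 and (4.3) give

$$
|\langle u,Gg-G_hg\rangle|\le C_0h^\kappa\|g\|\,\|u\|_{\mathcal M}\le\frac{C_0\|y_d\|^3}{2\alpha}\,h^\kappa,
$$

which proves (4.1).

For (4.2), note that $2(1-2/q)=\kappa$. Hölder's inequality and (ii) then give

$$
2d_h\le\|y_d\|^2_{L^q(\Omega)}|\Omega\setminus\Omega_h|^{1-2/q}\le Ch^\kappa. \qquad ∎
$$

The remaining assertions of [3, Theorem 3.5 and Remark 4.3] follow without extracting subsequences.

**Corollary 4.2.** *Under the assumptions of Theorem* 4.1*, with $y_d$ only in $L^2(\Omega)$, we have as $h\to0$*

$$
J_h(\bar u_h)\to J(\bar u),\qquad \big|\|\bar u\|_{\mathcal M}-\|\bar u_h\|_{\mathcal M}\big|\le Ch^{\kappa/2},\qquad \bar u_h\overset{*}{\rightharpoonup}\bar u\ \text{ in }\mathcal M(\Omega).
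$$

*Proof.* The first claim follows from (4.1), since $d_h\to0$. By (3.3) and (4.3),

$$
\alpha\big|\|\bar u\|_{\mathcal M}-\|\bar u_h\|_{\mathcal M}\big|\le|J(\bar u)-J_h(\bar u_h)-d_h|+\|y_d\|\,\|\bar y-\bar y_h\|,
$$

so (4.1) also gives the second. For $z\in C_c^\infty(\Omega)$ and $g=Az$, identities (2.2) and (3.1) yield

$$
\langle\bar u-\bar u_h,z\rangle=(\bar y-\bar y_h,g)-\langle\bar u_h,Gg-G_hg\rangle.
$$

This tends to zero by (4.1), (3.6), and (4.3). Such functions $z$ are dense in $C_0(\Omega)$ and $\{\bar u_h\}$ is bounded, which proves the third claim. ∎

*Remark* 4.3. By (4.1), estimate (4.2) holds if and only if $d_h=O(h^\kappa)$. The extra integrability of $y_d$ serves only to bound this constant, which does not affect the discrete solution. It is unnecessary when $\Omega_h=\Omega$.

## 5. A Neumann control problem.

As in [3, section 5], let $\Omega$ be a convex polygon or polyhedron, with meshes that satisfy (i) and $\Omega_h=\Omega$. Let $c_0\not\equiv0$ and $f\in L^1(\Omega)$. The control $u\in\mathcal M(\Gamma)$ acts through

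$$
Ay=f\ \text{ in }\Omega,\qquad\partial_\nu y=u\ \text{ on }\Gamma.
$$

In this section $Y_h$ contains all continuous piecewise linear functions, $\Pi_h$ interpolates at all nodes, and $G$, $G_h$ are the solution operators for homogeneous Neumann data. The form $a$ is coercive on $H^1(\Omega)$, and $G:L^2(\Omega)\to H^2(\Omega)$ is bounded [8, Theorem 3.2.1.3]. Hence Lemma 3.2 holds with the same proof. For $n=2$ one takes $w_\psi=G\psi$, so that $w=z$ and the maximum principle is not needed.

The continuous state $Fu$ and its Galerkin approximation $F_hu$ are characterized by

$$
(Fu,g)=\int_\Omega f\,Gg\,dx+\int_\Gamma Gg\,du,\qquad (F_hu,g)=\int_\Omega f\,G_hg\,dx+\int_\Gamma G_hg\,du
$$

for all $g\in L^2(\Omega)$. Put $J_\Gamma(u)=\frac12\|Fu-y_d\|^2+\alpha\|u\|_{\mathcal M(\Gamma)}$, and define $J_{\Gamma,h}$ in the same way with $F_h$. Both functionals are coercive and weak\* lower semicontinuous, so they have minimizers.

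**Theorem 5.1.** *In this setting, let $y_d\in L^2(\Omega)$, and let $\bar u$ and $\bar u_h$ be any minimizers of $J_\Gamma$ and $J_{\Gamma,h}$. Then*

$$
\frac12\|F\bar u-F_h\bar u_h\|^2+|J_\Gamma(\bar u)-J_{\Gamma,h}(\bar u_h)|\le Ch^\kappa.
$$

*Proof.* Lemma 3.2 gives

$$
\|Fu-F_hu\|\le C_0h^\kappa\big(\|f\|_{L^1(\Omega)}+\|u\|_{\mathcal M(\Gamma)}\big).
$$

In particular, $F_h0$ is bounded in $L^2(\Omega)$. Comparison with the zero control therefore bounds both optimal controls and both residuals independently of $h$. The claim follows from (2.4) with $F_1=F$ and $F_2=F_h$. ∎

## 6. Conclusion.

The error analysis of [3] reduces to the comparison inequality (2.4) and the maximum-norm estimate (3.6) for $L^2$ data. These two bounds give the rates for the cost and the state in one step, and convergence of the controls follows from them.
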